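\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\N}{\mathcal E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\build}{\mathsf{build}}
\newcommand{\lab}{\mathsf{label}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Gaussian concentration without uniqueness for nearest-neighbor probabilistic cellular automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $d\ge2$ we construct a nearest-neighbor probabilistic cellular automaton on $\Z^d$, with finite single spin space and strictly positive transition probabilities, which has two translation-invariant stationary measures, one of them satisfying a Gaussian concentration bound. For $d=2$ the examples fill an open set of transition kernels. Thus Gaussian concentration, which implies uniqueness of equilibrium states, does not imply uniqueness of the stationary states of a finite-range dynamics, and two such states can have positive relative entropy density.
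\end{abstract}

\section{Introduction}

In \cite{cr}, extending \cite{moles}, Chazottes and Redig showed that if a translation-invariant measure satisfies a Gaussian concentration bound, then every other translation-invariant measure has positive lower relative entropy density with respect to it. Concentration therefore forces uniqueness within any \emph{zero information distance set}, that is, any family of translation-invariant measures whose mutual relative entropy densities vanish. The equilibrium states of a potential form such a family. So do the translation-invariant stationary measures of a dynamics with positive rates, provided one of them is Gibbs \cite{kunsch,dlr}. For irreversible dynamics this proviso can rarely be checked, and one would like to know whether concentration alone is enough. For a stationary Bernoulli measure, the basic example of concentration, the dynamics is indeed ergodic \cite{mt}.

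In this paper we show that concentration is not enough. Our counterexamples are probabilistic cellular automata in dimension $d\ge2$ with finitely many spin values, nearest-neighbor interaction and strictly positive transition probabilities. Positivity is what makes the question non-trivial, since the Dirac measure on an absorbing configuration is always concentrated.

Non-ergodic positive automata are known from the work of Toom \cite{toom} and G\'acs \cite{gacs89,gacs}. Here we have to meet two competing requirements. Our automaton has a mostly blank phase and a structured phase. To be stationary, the structured phase must repair holes of all sizes. For the blank phase to be concentrated, a droplet of the structured phase must have probability exponentially small in its \emph{volume}. So rare fluctuations of the noise must not be able to use the repair mechanism to grow a droplet cheaply.

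We use a hierarchy of cells, each level simulating the next, as introduced by G\'acs, together with the fixed-point device of \cite{gacs,drs} and the ``phase king'' agreement protocol of \cite{bgp}. The new point is the control of growth. On its own authority a cell repairs only its own square. It builds a neighbor piece by piece, and each piece needs a separately verified order from the next level. As a result, a malfunction of any size creates much less volume than it costs. We pass from this estimate to concentration by a criterion for functions of independent variables. Unlike the one in \cite{cgt}, it does not require a finitary coding.

Section 2 fixes the notation. Section 3 contains the main result and the criterion. We define the automaton in Section 4 and study its errors in Section 5. The two stationary measures are constructed in Sections 6 and 7, and Section 8 gives applications.

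\section{Setting}

\subsection{Configuration space and dynamics}

Let $S$ be a finite set, $\Omega=S^{\Z^d}$ and $\N=\{0,\pm e_1,\dots,\pm e_d\}$. Distances are taken in the sup-norm, and $D(x,r)$ is the ball of radius $r$ around $x$. A \emph{nearest-neighbor probabilistic cellular automaton} (PCA) is specified by a kernel $p(s|\xi)$, $s\in S$, $\xi\in S^{\N}$. It is the Markov chain $(\eta_t)$ on $\Omega$ in which, given $\eta_{t-1}$, the spins $\eta_t(x)$ are independent with laws $p(\cdot\,|(\eta_{t-1}(x+e))_{e\in\N})$. It is \emph{strictly positive} if $p(s|\xi)>0$ for all $s,\xi$.

\subsection{Gaussian concentration and relative entropy}

For a local function $f$ on $\Omega$, let $\delta_xf$ be the largest change of $f$ caused by changing the spin at $x$.

\begin{definition}
A probability measure $\mu$ on $\Omega$ satisfies $\mathrm{GCB}(C)$ if, for all local $f$,
\[
\log\int \e^{f-\int f\dd\mu}\dd\mu\le \frac C2\,\|\delta f\|_2^2 .
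\]
It satisfies a \emph{Gaussian concentration bound} if this holds for some $C<\infty$.
\end{definition}

Let $s_*(\nu|\mu)$ be the lower limit of the relative entropy of the marginals on $D(0,n)$, divided by $|D(0,n)|$. It is proved in \cite{cr} that if $\mu,\nu$ are translation invariant and $\mu$ satisfies $\mathrm{GCB}(C)$, then
\begin{equation}\label{eq:cr}
s_*(\nu|\mu)\ge \frac{\big(\int f\dd\nu-\int f\dd\mu\big)^2}{2C\,\|\delta f\|_1^2}
\end{equation}
for every non-constant local $f$.

\section{Gaussian concentration and stationary measures}

\subsection{Main result}

\begin{theorem}\label{main}
For every $d\ge2$ there is a strictly positive nearest-neighbor PCA on $\Z^d$, with finite single spin space $S$, which has two translation-invariant stationary measures $\mu\ne\nu$ such that $\mu$ satisfies a Gaussian concentration bound. For $d=2$ this holds for all kernels in a non-empty open set of nearest-neighbor kernels on $S$.
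\end{theorem}

The proof is completed in Section \ref{sec:alive}. We begin with the tool that will give concentration.

\subsection{A criterion for Gaussian concentration}

In this subsection $R$ ranges over $1,2,4,\dots$

\begin{proposition}\label{crit}
Let $(\omega_x)_{x\in\Z^d}$ be independent, and let $\sigma$ be an $\Omega$-valued function of $\omega$. Let $K\ge1$ be an integer. Suppose there are $S$-valued variables $\sigma_x^R$, depending only on $\omega$ in $D(x,KR)$, such that
\begin{equation}\label{eq:crit}
\PP\big(\sigma_{x_i}\ne\sigma_{x_i}^{R_i}\text{ for all }i\big)\le\prod_i KR_i^{-4d-3}
\end{equation}
for every finite family of disjoint balls $D(x_i,KR_i)$. Then the law of $\sigma$ satisfies a Gaussian concentration bound.
\end{proposition}

\begin{proof}
Constants $C$ and $\kappa$ depend only on $K$ and $d$, and $\kappa>0$ is small. Let $f$ be local, $a_x=\delta_xf$ and $M_x^R=\sum_{y\in D(x,2KR)}a_y^2$. If $a_x>0$, let $R(x)$ be the largest $R$ with
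\[
M_x^R\le\kappa R^{-3d-2},
\]
if there is one. This inequality then holds for all $R\le R(x)$. Put $\tilde\sigma_x=\sigma_x^{R(x)}$, and let $\tilde\sigma_x$ be a constant where $R(x)$ is undefined. At the latter sites $a_x\le M_x^1/\sqrt\kappa$. So, with $H=f(\tilde\sigma)$,
\begin{equation}\label{eq:split}
|f(\sigma)-H|\le C\|a\|_2^2+Y,\qquad Y=\sum_x a_x\1\{\sigma_x\ne\sigma_x^{R(x)}\}.
\end{equation}

\emph{The term $Y$.} Among the sites contributing to $Y$, select greedily, by decreasing $R(x)$, a family with disjoint balls $D(x,KR(x))$. The doubled balls cover all contributing sites. By Cauchy--Schwarz, the sum of $a$ over each doubled ball is at most $1$. Hence $Y$ is at most the size of the family, and \eqref{eq:crit} gives $\E\e^{2Y}\le\prod_x(1+\e^2KR(x)^{-4d-3})$. By maximality, $1\le CR(x)^{3d+2}M_x^{2R(x)}$. Therefore
\begin{equation}\label{eq:Y}
2\,\E Y\le\log\E\e^{2Y}\le C\sum_R R^{-d-1}\sum_xM_x^{2R}\le C\|a\|_2^2 .
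\end{equation}

\emph{The term $H$.} Let $\omega^y$ be $\omega$ with $\omega_y$ resampled, let $\E'$ average over the new variable, and put $V=\sum_y\E'(H(\omega)-H(\omega^y))^2$. The exponential Efron--Stein inequality \cite[Theorem 6.16]{blm}, with $\lambda=2$ and $\theta=1/4$, gives
\[
\log\E\e^{2(H-\E H)}\le\log\E\e^{8V}.
\]
Put $J_x^1=1$ and $J_x^R=\1\{\sigma_x^R\ne\sigma_x^{R/2}\}$, so that $\E J_x^R\le CR^{-4d-3}$. If resampling changes $\tilde\sigma_x$, consider the smallest $R$ for which it changes $\sigma_x^R$. Then $y\in D(x,KR)$ and $J_x^R(\omega)+J_x^R(\omega^y)\ge1$. Cauchy--Schwarz with weights $R^{-d-1}$ now yields
\[
V\le\sum_R\frac1{2R}\sum_{x:\,R\le R(x)}W_x^R,\qquad
W_x^R=CR^{d+2}a_x^2\sum_{y\in D(x,KR)}\big(J_x^R(\omega)+\E'J_x^R(\omega^y)\big).
\]
For fixed $R$ the variables $W_x^R$ split into $n_R=(2KR+1)^d$ classes, each consisting of independent variables. Moreover $\E W_x^R\le Ca_x^2$, and $8n_RW_x^R\le1$ for $R\le R(x)$ if $\kappa$ is small. H\"older's inequality over scales and classes, and $\e^u\le1+2u$ on $[0,1]$, give
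\[
\log\E\e^{8V}\le\sum_R\frac1{2Rn_R}\sum_{x:\,R\le R(x)}\log\E\e^{8n_RW_x^R}\le C\|a\|_2^2 .
\]
Together with \eqref{eq:split}, \eqref{eq:Y} and Cauchy--Schwarz, this proves the claim.
\end{proof}

\section{The automaton}

From now on $d=2$, except at the end of the proof of Theorem \ref{main}.

\subsection{Scales}

Let $\ell_0$ be a large power of $2$. For $k\ge0$ put
\[
\ell_{k+1}=\ell_k^{25},\quad m_k=\ell_k^5,\quad F_k=\ell_k^{10},\quad Q_k=\ell_k^{12},\quad U_k=4Q_k^6,\quad T_k=2^{\ell_k^8},
\]
and $L_k=Q_1\cdots Q_k$, $\Delta_k=U_1\cdots U_k$, with $L_0=\Delta_0=1$. Then $L_{k-1}^2\le\ell_k$, while $L_{k+2}$ and $\Delta_{k+2}$ are bounded by fixed powers of $\ell_k$. All inequalities below are meant for $\ell_0$ large enough, uniformly in $k$. In Sections 4--7, $C$ denotes constants independent of $\ell_0$ and $k$.

We define finite sets $\Sigma_k$, each containing a \emph{blank} state $\bot$, and deterministic rules $G_k:\Sigma_k^{\N}\to\Sigma_k$. A $Q_k\times Q_k$ array of cells of level $k-1$, called a \emph{colony}, simulates one cell of level $k$. One tick of level $k$ takes a \emph{cycle} of $U_k$ ticks of level $k-1$. In the next two subsections we describe $G_{k-1}$ and drop the index $k$ from $\ell,m,Q,U$.

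\subsection{States and transition rule}

A non-blank state in $\Sigma_{k-1}$ consists of the following data.
\begin{itemize}
\item A \emph{label} $(u,\tau)$, made of an address $u\in\{0,\dots,Q-1\}^2$ and a clock $\tau\in\{1,\dots,U\}$. They are added modulo $Q$ and $U$.
\item A \emph{memory} symbol from a fixed finite alphabet containing $0$, $1$ and ``undefined''.
\item A first and a second \emph{mail}, each either empty or a memory symbol.
\item A \emph{counter}, either undefined or in $\{0,\dots,Q\}\times\{0,1\}$.
\item At most one \emph{order}. This is $\lab(g)$ with $g\in\N\setminus\{0\}$, or $\build(g,v)$ with $g\in\N$ and $v\in\{0,\dots,Q_{k-1}-1\}^2$.
\end{itemize}
Orders with $g\ne0$ are \emph{external}. For $g\neq0$, let $\Gamma_{k-1}(g)$ be the following sequence: $Q_{k-1}^2$ sweeps through all the orders $\build(g,v)$, and then $\lab(g)$. Its length is at most $\ell^2$. States are coded by binary words of length $O(\log\ell)$, with the order in a fixed field. Words that code nothing are read as $\bot$.

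The cycle is divided into $Q^4$ \emph{slots} of $4Q^2$ ticks. To each slot the program below assigns an \emph{instruction}, consisting of an offset $e\in\N$, a sender address, a receiver address and an action. The state $G_{k-1}(\xi)$ is computed as follows.
\begin{enumerate}
\item[(R1)] If some $\xi_{-g}$ has label $(u,\tau)$ and order $\lab(g)$, the new label is $(u+g,\tau+1)$; if there are several, use the first. Otherwise, if $\xi_0$ has label $(u,\tau)$, the new label is $(u,\tau+1)$. Otherwise the new state is $\bot$.
\item[(R2)] Let $(u,\tau)$ now be the new label. Every $\xi_g$ whose label is not $(u+g,\tau-1)$ is ignored from here on. Memory, mails and counter are inherited from $\xi_0$. If $\xi_0$ is blank or ignored, they are undefined or empty.
\item[(R3)] At the first tick of a slot both mails are emptied, and the sender copies its memory into its first mail. At the other ticks an empty mail is filled, if possible, from the corresponding mail of a neighbor in the same colony. If $e\neq0$, an empty second mail can also be filled from the first mail of a neighbor in the colony at offset $e$. Ties are broken in a fixed way.
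\item[(R4)] At the last tick of a slot the receiver performs the action, using its \emph{answer}: the first mail if $e=0$, the second otherwise.
\item[(R5)] If $\tau$ is odd, the new order is $\build(0,v)$, where $v$ is number $(\tau-1)/2$ modulo $Q_{k-1}^2$ in a fixed enumeration. If $\tau$ is even there is no order, unless the action issues one.
\end{enumerate}
Thus, in each slot, every colony tries to read one symbol from the colony at offset $e$, and the symbol can travel around missing cells.

\subsection{The program of a colony}

Each of the $Q$ rows of a colony is a \emph{processor}. Its memory cells form an output area for one word of $\Sigma_k$, some buffers and a work tape. There are three kinds of action. A \emph{fetch} stores in the memory whether the answer was $0$, $1$, another symbol, or empty. A \emph{computation} stores a constant, or a function of the old memory and of an answer from the same row; the result is undefined if an argument which is used is undefined or empty. Slots of these two kinds \emph{belong} to the processor of the receiver. A \emph{poll} action affects only the counter and the order.

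Using $O(\ell)$ cells and $O(\ell^2)$ computations, a processor can make a \emph{run}: $\ell$ steps of a fixed universal Turing machine. Each fetch is followed by a run, which updates the variables of the processor. All processors finish a stage of the program before the next begins. Values needed by others are kept in buffers until everybody has read them.

To \emph{vote} on $Q$ words, one in each row of some colony, a processor fetches them all and forms their bitwise majority $v$. It then fetches them again and finds the number $n$ of rows that return exactly $v$. The program is as follows.
\begin{enumerate}
\item[(P1)] Each processor initializes its tape and buffers.
\item[(P2)] For every $e\in\N$, each processor computes a word $w_e$ in stages $0,1,\dots,Q$. At stage $0$ it votes on the output areas of the colony at offset $e$, and sets $w_e=v$ if $n\ge Q-2m$, and $w_e=\bot$ otherwise. At stage $i\ge1$ it votes on the current words $w_e$ of its own colony. It then asks processor $i$ whether the latter found $n\ge Q-2m$. It sets $w_e=v$ if $n\ge Q-m$, or if $n\ge Q-3m$ and the reply is yes. Otherwise it sets $w_e=\bot$.
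\item[(P3)] Each processor takes a \emph{census}. It fetches once from each cell of its colony, and the census succeeds if at most $m$ answers are empty.
\item[(P4)] There is one \emph{poll} for every $e\in\N$, every address $u$, every $g\ne0$, and every term of $\Gamma_{k-1}(g)$, taken in order. The cell $u$ resets its counter and reads, bit by bit, the order field of $w_0$ in each row of the colony at offset $e$. It counts the rows in which this field is $\build(h,v)$ with $Q(e+h)+v=u+g$ in $\Z^2$. If there are at least $Q-2m$, it issues the given term of $\Gamma_{k-1}(g)$ at the last tick of the poll.
\item[(P5)] Each processor writes $G_k((w_e)_{e\in\N})$ into its output area if its census succeeded, and $\bot$ otherwise.
\end{enumerate}
This takes $O(Q^3\ell^2\log\ell)<Q^4$ slots. The remaining slots are idle.

The description of $G_{k-1}$ refers to $G_k$. We resolve this as in \cite{gacs,drs}. All the rules are computed by one algorithm, whose inputs are $\log_2\ell_k$ and $\xi$, and which has access to its own code by Kleene's recursion theorem. Stage (P1) writes this code and the parameter $25\log_2\ell_k$ on the work tapes. The program consists of a bounded number of nested loops, so the instruction of a given slot is found in time polynomial in $\log\ell$, without evaluating $G_k$. The algorithm therefore runs in time polynomial in $\log\ell$. For large $\ell_0$, one run is thus enough for each update of a processor's variables, including the evaluation of $G_k$.

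\subsection{Noise and decoding}

Let $S=\Sigma_0$. Independently, each point $(x,t)\in\Z^2\times\Z$ is \emph{erased} with probability $\e^{-\ell_0}$ and \emph{mutated} with probability $\e^{-F_0}$. Let $\xi=(\eta_{t-1}(x+e))_e$. At an erased point, $\eta_t(x)=\bot$. At a mutated point that is not erased, $\eta_t(x)$ is drawn from $\pi(\cdot|\xi)$, using a further independent uniform variable. Elsewhere $\eta_t(x)=G_0(\xi)$. Here $\pi$ is an \emph{arbitrary} strictly positive kernel. As $\pi$ varies, the resulting kernels $p$ are strictly positive and fill an open set.

A \emph{$k$-cell} is any pair $c=(z,t)\in\Z^2\times\Z$. Its \emph{square} is $z+[0,L_k)^2$; for $k\ge1$ this square splits into $Q_k^2$ \emph{children} of side $L_{k-1}$. Its \emph{neighbors} are the cells $(z+L_kg,t)$, $g\in\N\setminus\{0\}$, and its \emph{predecessor} is $(z,t-\Delta_k)$.

We define states $X_k(c)\in\Sigma_k$, and call $c$ \emph{live} if $X_k(c)\ne\bot$. Put $X_0(z,t)=\eta_t(z)$. A live $(k-1)$-cell $(z',t')$ with label $(u,\tau)$ is a \emph{member} of exactly one $k$-cell, namely
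\[
\big(z'-L_{k-1}u,\ t'+(U_k-\tau)\Delta_{k-1}\big).
\]
So the members of $(z,t)$ carry out the cycle that ends at time $t$. Put $X_k(z,t)=s$ if, in more than half of the rows, the output area consists at time $t$ of members whose memories spell $s$. If there is no such $s$, put $X_k(z,t)=\bot$. For $k\ge1$, the \emph{target} of an order $\build(g,v)$ held by $(z,t)$ is the square $z+L_kg+L_{k-1}v+[0,L_{k-1})^2$.

A $k$-cell is \emph{aligned} if $z\in L_k\Z^2$ and $t\in\Delta_k\Z$. A live cell is \emph{true} if it is aligned and has label $(z/L_k,t/\Delta_k)$, and \emph{false} otherwise. Note that a live cell is true exactly when it is a member of an aligned cell.

We consider two kinds of processes. The first starts at some time $t_0$ from the blank configuration. The second starts at $t_0=0$ from a configuration in which all live cells are true. Before $t_0$ everything is blank. In both cases, all members of a cell with $t>t_0$ have times larger than $t_0$.

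\section{Errors}

\subsection{What a cell can do without an error}

A $0$-cell has \emph{weight} $1$ if it is mutated, and $0$ otherwise. A cell of positive weight is an \emph{error}. For a $k$-cell $c$, $k\ge1$, let $E(c)$ be the number of errors among the members of $c$ and of its four neighbors. The weight of $c$ is $\lfloor E(c)/F_k\rfloor$. A processor of $c$ is \emph{spoiled} if one of these $E(c)$ errors lies in its row or occurs in a slot belonging to it. At most $2E(c)$ processors are spoiled.

Errors depend on the process, but they can be bounded in terms of the noise. Partition space-time into translates of $[0,L_k)^2\times[0,\Delta_k)$, called \emph{$k$-boxes}. Let $n_0$ be the indicator of mutation, and
\[
n_k(b)=\Big\lfloor\frac5{F_k}\sum_{b'}n_{k-1}(b')\Big\rfloor ,
\]
where $b'$ runs over the $(k-1)$-boxes in the $5\times5\times5$ array of $k$-boxes centered at $b$. An error is counted in $E(c)$ for at most five cells $c$. By induction, \emph{the total weight of the $k$-cells in $b$ is at most $n_k(b)$.}

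A $0$-cell is \emph{wiped} if its predecessor is erased. For $k\ge1$, the $k$-cell $(z,t)$ is wiped if two conditions hold. First, in each of its first $2m_k+1$ rows, all sites of the first child of the output area are erased at time $t-\Delta_k$. Second, $n_{k-1}$ vanishes on all boxes meeting $(z+[-L_k,2L_k)^2)\times(t-\Delta_k,t]$.

\begin{lemma}\label{sound}
Let $c=(z,t)$, $t>t_0$, be a live $k$-cell which is not an error.
\begin{enumerate}
\item[(a)] $X_k(c)=G_k(\xi)$ for some $\xi$ with $\xi_e\in\{X_k(z+L_ke,t-\Delta_k),\bot\}$ for all $e$. If $c$ is wiped and $t-\Delta_k>t_0$, we can take $\xi_0=\bot$.
\item[(b)] If $k\ge1$, all but at most $m_k$ children carry, at some time before $t$, a member of $c$ which is not an error.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Assume (a) at level $k-1$, and drop the index $k$ from $Q,m,F$. Rules (R2)--(R4) then give the following facts for \emph{any} $k$-cell $c$ with $t>t_0$. We will use them again later.
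\begin{enumerate}
\item[(F1)] Consider a transmission within $c$, or between $c$ and a neighbor, in a slot containing none of the errors counted in $E(c)$. All non-empty mails taking part in it equal the memory of the sender. They exist only if the sender is a member at the first tick of the slot.
\item[(F2)] A defined memory symbol is the last one written at that place by the program or by an error, or, if there is none, the one held at the start of the cycle.
\end{enumerate}
The \emph{ideal execution} of a processor is the flawless execution of its program in which every fetch returns what was actually recorded, or ``empty'' if the receiver was not a member. By (F1) and (F2), every defined symbol written by an unspoiled processor agrees with its ideal execution. We claim:
\begin{enumerate}
\item[(F3)] If $E(c)<F$, then at each stage of the ideal execution of an unspoiled processor, $w_e$ is $\bot$ or $X_k(z+L_ke,t-\Delta_k)$.
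\end{enumerate}
Indeed, a word accepted at stage $0$ was read in at least $Q-2m$ rows. At least $Q-2m-F>Q/2$ of them contain no error, and so held that word at time $t-\Delta_k$. A word accepted at a later stage was read from at least $Q-3m>2F$ processors, and one of them is unspoiled. This proves (F3).

Now let $c$ be as in the statement. Among the rows that spell $X_k(c)$ there is an unspoiled processor. Its ideal execution and (F3) give the first part of (a). Its census succeeded, which gives (b) by (F1). If $c$ is wiped, then $E(c)=0$ and no word can be read in $2m+1$ of its output areas. So all processors have $w_0=\bot$ at stage $0$, and hence at all stages.
\end{proof}

We fix one $\xi$ as in (a) for each such cell. If the first case of (R1) applies to it, we say that $c$ \emph{takes its label from an order}.

An order is \emph{forged} if the cell holding it is an error, or if it was issued by a poll during which the polling member was an error at some tick. Each error accounts for at most two forged orders.

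\begin{lemma}\label{orders}
Let a $(k-1)$-cell hold, at a time larger than $t_0$, an external order with direction $g$ which is not forged. Let $B$ be the square of its neighbor in direction $g$, and let $c$ be the $k$-cell whose rows were polled. Then either $c$ is an error, or the predecessor of $c$ is live and holds a build order with target $B$.

In the first case we say that $B$ is \emph{charged} to $c$. An error of weight $w$ is charged with at most $3w$ squares.
\end{lemma}

\begin{proof}
By Lemma \ref{sound}(a), the order was issued by a poll, and the counter was inherited throughout that poll. So at least $Q-2m$ rows of $c$ were read as holding the order with target $B$. Call the reading of a row \emph{clean} if none of the $E=E(c)$ errors occurs during it. Over all the polls of $c$, at most $E$ readings are not clean.

If $E<F$, one of the matching readings is clean and comes from an unspoiled processor. The first claim follows from (F1)--(F3).

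In general, the words $w_0$ are not rewritten during (P4). By (F2), the clean readings of a row containing $j$ errors yield at most $1+j$ different orders. If $n$ squares are charged, it follows that $n(Q-2m)\le Q+2E$. Since $E<2wF$, we get $n\le 2+4E/Q\le3w$.
\end{proof}

A $k$-cell $(z,t)$ is a \emph{drought} if $(t\bmod T_k)<\Delta_k$ and none of the cells $(z,t-i\Delta_k)$, $0\le i<T_k/\Delta_k$, is wiped.

\begin{lemma}\label{back}
Let $c=(z,t)$ be a live $k$-cell which is not an error. Assume that the process starts from the blank configuration, or that $c$ is false. Then there is a live cell $c'=(z,t-i\Delta_k)$ with $0\le i\Delta_k\le2T_k$, not an error, and false if $c$ is false, such that one of the following holds: $c'$ is a drought; its predecessor is an error; it takes its label from an order.
\end{lemma}

\begin{proof}
Go back from $c$ along predecessors. As long as the last two alternatives fail, the current cell inherits its label from its predecessor. The latter is then live, not an error, false if $c$ is false, and has time larger than $t_0$. By Lemma \ref{sound}(a) the current cell is not wiped. If this goes on for a time $2T_k$, we have passed a drought.
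\end{proof}

\subsection{Probability of errors and droughts}

Partition space-time into translates of $[0,L_k)^2\times[0,T_k)$, called \emph{$k$-blocks}. Distances between boxes, or between blocks, are measured in units of boxes or blocks. For a $k$-block $\beta$ put
\[
Z_k(\beta)=7\sum_b n_k(b)+\#\{\text{droughts of level $k$ in }\beta\},
\]
where $b$ runs over the $k$-boxes in the blocks within distance $3$ of $\beta$. We call $\beta$ \emph{hot} if $Z_k(\beta)>0$. Errors and droughts lie in hot blocks. Note that $n_k(b)$ depends on the noise within distance $3$ of $b$, and $Z_k(\beta)$ on the noise within distance $6$ of $\beta$.

\begin{lemma}\label{tails}
\textup{(a)} For any set of at most $\e^{F_k/4}$ $k$-boxes and any $j\ge1$, we have $\PP(\sum_b n_k(b)\ge j)\le\e^{-jF_k/700}$.

\textup{(b)} For any finitely supported family of integers $j_{k,\beta}\ge0$,
\[
\PP\big(Z_k(\beta)\ge j_{k,\beta}\text{ for all }k,\beta\big)\le\exp\Big(-\sum_{k,\beta}\ell_k^9\,j_{k,\beta}\Big).
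\]
\end{lemma}

\begin{proof}
(a) Suppose that $\PP(n_k(b)\ge j)\le\e^{-jF_k}$ for all integers $j\ge1$, as is the case for $k=0$. Then $\E\e^{F_kn_k(b)/2}\le1+2\e^{-F_k/2}$. Boxes congruent modulo $7$ are independent. H\"older's inequality over the $343$ classes gives $\E\exp(\frac{F_k}{686}\sum_bn_k(b))\le2$, which implies (a) at level $k$. This in turn gives
\[
\PP(n_{k+1}(b)\ge j)\le\e^{-jF_{k+1}F_k/3500}\le\e^{-jF_{k+1}}.
\]

(b) A $k$-cell is wiped with probability at least $\frac12\e^{-3\ell_k^7}$, by (a) and the independence of erasures and mutations. Wipes at every second tick are independent. So a given cell is a drought with probability at most $\exp(-\sqrt{T_k})$. A block contains at most $L_k^2\Delta_k$ droughts. Together with (a), this gives $\PP(Z_k(\beta)\ge j)\le\e^{-jF_k/C}$ for $j\ge1$. Blocks congruent modulo $13$ are independent. Apply H\"older's inequality, giving weight $2^{-k-1}13^{-3}$ to each class of level $k$, and recall that $F_k=\ell_k^{10}$.
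\end{proof}

\section{The concentrated stationary measure}

In this section all processes start from the blank configuration.

\subsection{Creating volume is costly}

\begin{definition}
A \emph{seed} has a level, a time, a square called its \emph{territory}, and a subset of the territory called its \emph{gift}. There are four kinds.
\begin{enumerate}
\item[(S1)] An error of level $0$. Territory and gift are its site.
\item[(S2)] A forged build order of level $k\ge1$. Territory and gift are its target.
\item[(S3)] A square charged to an error $(z,t)$ of level $k$. Territory and gift are this square, and the time is $t-\Delta_k$.
\item[(S4)] A \emph{birth}: a live $k$-cell, not an error, which is a drought, or has an error as predecessor, or takes its label from a forged order. The territory is its square. The gift is its site if $k=0$, and the union of the exceptional children of Lemma \ref{sound}(b) if $k\ge1$.
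\end{enumerate}
Except in (S3), the time is that of the cell. Seeds with the same level, time and territory are identified. A point $(y,t)$ is \emph{covered} if $y$ lies in the territory of a seed of some level $k$ whose time is in $[t-5T_k,t]$.
\end{definition}

A gift of level $k$ has at most $\ell_k^6$ sites. Locate a seed by its time and the corner of its territory. An error of weight $w$ gives rise to at most $4+3w\le7w$ seeds, all within three blocks of it. So \emph{a $k$-block $\beta$ contains at most $Z_k(\beta)$ seeds of level $k$.}

\begin{lemma}\label{cover}
Every non-blank point is covered. If $y$ lies in the territory but not in the gift of a seed with time $t$, then $(y,t-1)$ is covered.
\end{lemma}

\begin{proof}
Let $c=(z,t)$ be a live $k$-cell which is not an error. We show that its square lies in the territory of a seed of some level $j\ge k$ with time in $[t-4T_j,t]$.

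Lemma \ref{back} gives either a birth with the same square, or a label order directed at this square which is not forged. In the second case Lemma \ref{orders} gives either a seed (S3), or a build order of level $k+1$ whose target is the square of $c$.

Consider then any build order whose target contains the square of $c$. If it is forged, it is a seed (S2). If it is not forged and has direction $0$, its holder is live, is not an error, and has a square containing that of $c$; we start again from the holder. If it is external and not forged, Lemma \ref{orders} gives a seed (S3) or a build order of the next level with a larger target.

Time decreases at each change of level and no cell is live before $t_0$, so the procedure ends at a seed. It goes back by at most $3T_i$ at level $i$, hence by at most $4T_j$ in total.

The first assertion follows, using (S1) for errors. In the second, the seed is a birth of level $k\ge1$. By Lemma \ref{sound}(b), $y$ lies in a live $(k-1)$-cell, not an error, with time in $(t-\Delta_k,t)$. It remains to note that $\Delta_k\le T_{k-1}$.
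\end{proof}

The next estimate is the heart of the proof.

\begin{proposition}\label{volume}
For every finite $A\subset\Z^2$ and all times $(t_y)_{y\in A}$,
\[
\PP\big((y,t_y)\text{ is covered for all }y\in A\big)\le\e^{-|A|}.
\]
\end{proposition}

\begin{proof}
Order $A\neq\emptyset$. On this event we construct a list of seeds. If the gifts of the seeds listed so far cover $A$, stop. Otherwise let $y$ be the first site of $A$ outside these gifts. If $y$ lies in none of the listed territories, put $t=t_y$. If it lies in some, let $t+1$ be the earliest time of a listed seed whose territory contains $y$. In both cases $(y,t)$ is covered, by Lemma \ref{cover}. Add to the list a seed that covers it. By the choice of $t$, this seed is new. Since births occur after $t_0$, each site is treated finitely often.

We obtain distinct seeds, of levels $k_1,\dots,k_n$, whose gifts cover $A$. Hence $\sum_i\ell_{k_i}^6\ge|A|$. Record the level, time, territory and gift of each. The earlier records determine $(y,t)$. Given them, the number of possible records of level $k$ is at most
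\[
(5T_k+1)\cdot2L_k^2\cdot(Q_k^2+1)^{m_k}\le\e^{2\ell_k^8}.
\]
By Lemma \ref{tails}(b), a given list of records describes distinct seeds with probability at most $\exp(-\sum_i\ell_{k_i}^9)$. The probability to be estimated is therefore at most
\[
\e^{-|A|}\sum_{n\ge1}\Big(\sum_{k\ge0}\e^{\ell_k^6+2\ell_k^8-\ell_k^9}\Big)^n\le\e^{-|A|}.\qedhere
\]
\end{proof}

We may also \emph{confine} the process to a set $D\subset\Z^2$, by declaring all points outside $D\times\Z$ erased and not mutated. This can only decrease the variables $Z_k$. So Proposition \ref{volume} holds for the confined process, whose seeds depend only on the noise in $D\times\Z$.

\subsection{Local approximation}

The \emph{halo} of a $k$-block is the union of the $k$-blocks within distance $5$ of it. A point covered by a seed of level $k$ lies in the halo of a hot $k$-block. A \emph{path} is a sequence in $\Z^2\times\Z$ with steps of length at most $1$. The following argument is the renormalization scheme of Gou\'er\'e \cite{gouere}.

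\begin{lemma}\label{perc}
The probability that some path contained in the halos of hot blocks leads from a given point to distance $R\geq1$ is at most $CR^{-22}$.
\end{lemma}

\begin{proof}
The halo of a $k$-block, and the noise that decides whether it is hot, lie in a set of diameter at most $\rho_k=13T_k$. The block is hot with probability at most $\e^{-\ell_k^9}\le\rho_k^{-30}$. So a ball of radius $61r$ meets the halo of a hot block with $\rho_k>r$ with probability at most $Cr^{-27}$.

Let $A(v,r)$ be the event that some path in the halos of hot blocks with $\rho_k\le r$ joins the ball of radius $r$ around $v$ to the complement of the ball of radius $3r$. It depends on the noise within distance $5r$ of $v$. Put $q(r)=\sup_v\PP(A(v,r))$. A path realizing $A(v,20r)$ crosses the spheres of radii $30r$ and $50r$ around $v$. Covering each of them by boundedly many balls of radius $r$ centered on it, we get
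\[
q(20r)\le Cq(r)^2+Cr^{-27}.
\]
Since $q(r)=0$ for $r<\rho_0$ and $\rho_0$ is large, induction gives $q(r)\le r^{-22}$ for all powers $r$ of $20$. Take $r$ of order $R$, with $3r<R$, and use the first paragraph for the remaining blocks.
\end{proof}

\begin{proposition}\label{dead}
Started from the blank configuration, the PCA converges in law to a translation-invariant stationary measure $\mu$. This measure satisfies a Gaussian concentration bound, and $\mu(\eta(0)\ne\bot)\le1/\e$.
\end{proposition}

\begin{proof}
Let $\omega_x$ be the noise on $\{x\}\times\Z$. For an integer $R\ge1$, let $\sigma^R$ be the configuration at time $0$ of the process started at time $-R$. The spin $\sigma_x^R$ is unchanged if this process is confined to $D(x,R)$; call the confined process \emph{local}. Fix $R'>R$, and call the process started at $-R'$ \emph{global}.

Suppose $\sigma_x^R\ne\sigma_x^{R'}$. Following discrepancies backwards gives a path from $(x,0)$ to time $-R$, inside $D(x,R)\times[-R,0]$, on which the local and global processes differ. Each of its points is non-blank, hence covered, in one of them. Let $j$ be the largest level with $L_j\le R$. Seeds of level above $j$ have territories of side at least $L_j$. So one of the following events occurs.
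\begin{enumerate}
\item[$A_1$:] Some path from $(x,0)$ to time $-R$, inside $D(x,R)\times[-R,0]$, lies in the halos of hot blocks of levels at most $j$.
\item[$A_2$:] In the local process, some square of side $L_j$ in $D(x,2R)$ is entirely covered at some time in $[-R,0]$.
\item[$A_3$:] The same holds in the global process.
\end{enumerate}
The events $A_1$ and $A_2$ depend only on $\omega$ in $D(x,14R)$. If $j\ge1$ then $R<L_{j+1}\le L_j^{26}$. Hence, for a constant $K_0$ depending on $\ell_0$, Lemma \ref{perc} and Proposition \ref{volume} give
\[
\PP(A_1\cup A_2)\le CR^{-22}+50R^3\e^{-L_j^2}\le K_0R^{-22}.
\]

Now take disjoint balls $D(x_i,14R_i)$ and $R'>\max_iR_i$. The corresponding events $A_1\cup A_2$ are independent. Proposition \ref{volume}, applied to a union of disjoint squares, shows that any subfamily of the events $A_3$ occurs with probability at most $\prod K_0R_i^{-22}$. Splitting the indices according to which kind of event occurs, and using Cauchy--Schwarz, we obtain
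\begin{equation}\label{eq:joint}
\PP\big(\sigma_{x_i}^{R_i}\ne\sigma_{x_i}^{R'}\text{ for all }i\big)\le\prod_i2\sqrt{K_0}\,R_i^{-11}.
\end{equation}
By Borel--Cantelli, $\sigma_x^R$ is eventually equal to some $\sigma_x$. The law $\mu$ of $\sigma$ is translation invariant, and it is stationary because the PCA is Feller. Letting $R'\to\infty$ in \eqref{eq:joint} gives \eqref{eq:crit}, since $4d+3=11$. So Proposition \ref{crit} applies. The last assertion follows from Lemma \ref{cover} and Proposition \ref{volume} with $|A|=1$.
\end{proof}

\section{The second stationary measure}\label{sec:alive}

In this section the process starts at time $0$ from a configuration in which all live cells are true. A \emph{$k$-square} is the square of an aligned $k$-cell. A \emph{$k$-period} is an interval $[n\Delta_{k+1},(n+1)\Delta_{k+1}]$, $n\ge0$, and its \emph{ticks} are the multiples of $\Delta_k$ in it.

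\subsection{Good squares}

Let $B$ be a $k$-square and $I$ a $k$-period. We say that $(B,I)$ is \emph{exposed at level $j\ge k$} if there is a hot $j$-block within distance $10$ of a $j$-block meeting $B\times I$. Let $\mathcal D(B)$ be the set of children of $B$ that are bad in some $(k-1)$-period contained in $I$. Here, inductively, $B$ is \emph{bad} in $I$ if one of the following holds.
\begin{enumerate}
\item[(B1)] $(B,I)$ is exposed at level $k$.
\item[(B2)] $k=0$ and some point of $B\times I$ is erased.
\item[(B3)] $k\ge1$ and $|\mathcal D(B)|>\ell_k$.
\item[(B4)] $k\ge1$ and the sum of $n_{k-1}$, over the boxes that meet $B$ or an adjacent $k$-square during $I$, exceeds $\ell_k$.
\end{enumerate}
We call $B$ \emph{good} in $I$ if it is neither bad nor exposed at any level. Its children outside $\mathcal D(B)$ are then good throughout $I$.

\begin{lemma}\label{good}
\textup{(a)} $B$ is bad in $I$ with probability at most $\e^{-\ell_k/2}$. In particular, it is good with probability at least $9/10$.

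\textup{(b)} If $B$ is good in $I$, then at the ticks of $I$ all live $k$-cells on $B$ and on the adjacent $k$-squares are true.
\end{lemma}

\begin{proof}
(a) Exposure at level $j$ has probability at most $C\e^{-\ell_j^9}$. The event (B2) has probability at most $(\Delta_1+1)\e^{-\ell_0}$, and (B4) at most $\e^{-\ell_k}$ by Lemma \ref{tails}(a). Badness of $B$ depends on the noise within spatial distance $20L_k$ of $B$. So children congruent modulo $41$ are independent. By induction, (B3) has probability at most
\[
41^2\big(Q_k^2\,U_{k+1}\,\e^{-\ell_{k-1}/2}\big)^{\ell_k/41^2}\le\e^{-\ell_k}.
\]

(b) Start from a false $k$-cell. Either it is an error, or Lemma \ref{back} leads to an error, a drought, or a label order held by a neighbor. By (R1) that neighbor is false. If its order is forged, we have found an error. If not, Lemma \ref{orders} gives an error of level $k+1$ or a live $(k+1)$-cell. The latter is not aligned, hence false, and we repeat the argument with it. As time decreases, we end at an error or a drought of some level $j\ge k$, within distance $5L_j$ in space and $5T_j$ in time of the initial cell. So $(B,I)$ would be exposed at level $j$.
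\end{proof}

\subsection{Repair and construction}

A $0$-square is \emph{healthy} at time $t$ if its cell is true. For $k\ge1$, a $k$-square \emph{displays} a state at a tick if at least $Q_k-m_k$ of its output areas spell that state. It is healthy if it displays a state with the true label and all but at most $\ell_k^2$ of its children are healthy. A square \emph{works} in a period if it is good in that period and healthy at its start.

\begin{lemma}\label{live}
Let the $k$-square $B$ work in the $k$-period $I$.
\begin{enumerate}
\item[(a)] At every tick of $I$ the cell on $B$ is true. At every tick after the first it satisfies $X_k=G_k(\xi)$, where each $\xi_e$ is the previous state at offset $e$ or $\bot$, and is the previous state whenever the square at offset $e$ works in $I$. At the end of $I$, $B$ is healthy.
\item[(b)] Let $B'=B+L_kg$, $g\neq0$, be good in $I$. If $B$ holds the terms of $\Gamma_k(g)$ at increasing ticks before the end of $I$, then $B'$ is healthy at the end of $I$.
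\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, good sites are neither erased nor mutated, so both claims follow from (R1) and Lemma \ref{good}(b). Let $k\ge1$, assume the lemma at level $k-1$, and drop the index $k$ from $\ell,m,Q$.

For a square $B$ that is good in $I$, call a child \emph{sound} at a tick if it is healthy and not in $\mathcal D(B)$. By induction, a sound child works in all later cycles in $I$ and stays sound. Call $B$ \emph{ready} if all but at most $2\ell^2$ children are sound. Readiness persists, and a working square is ready throughout $I$.

\emph{Step 1: one cycle of a ready square.} The \emph{core} is the union of the rows and columns consisting of sound children. It is connected, misses at most $4\ell^4\le m$ children, and touches the core of any ready neighbor. Consider a slot without errors, and a path of sound children from the sender that stays in the sender's colony and then in the receiver's. By induction and (F1), the correct mail advances along it at one step per tick. The slot is long enough for any such path without repetitions.

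Call a processor \emph{reliable} if it is unspoiled and its row consists of sound children. By (B4) the cycle has at most $\ell$ errors. So at most $2\ell^2+2\ell\le m$ processors are unreliable. Reliable processors compute flawlessly, read each other correctly, and succeed in their census.

Fix $e$. If all reliable processors have the same $w_e$ after some stage, they keep it, since they then find $n\ge Q-m$. We check that they agree after stage $i$ if processor $i$ is reliable. Suppose it replies yes, having found the word $v$. Then at least $Q-3m$ reliable processors hold $v$. So all reliable processors find $v$, with $n\ge Q-3m$, and adopt it. Suppose it replies no. Then no reliable processor found $n\ge Q-m$, for otherwise $Q-2m$ reliable ones would hold the same word and the reply would be yes. So all adopt $\bot$.

If the square at offset $e$ is ready and displays $s$, all reliable processors read $s$ in at least $Q-m-2\ell^2\ge Q-2m$ rows at stage $0$, and so end with $w_e=s$. In any case $w_e$ is $\bot$ or the previous state at offset $e$, by (F3). We conclude that at the end of the cycle the square displays $G_k(\xi)$, where $\xi$ contains all the states displayed by ready squares.

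By (R1) and Lemma \ref{good}(b), a ready square that displays a non-blank state therefore displays one with the true label at all later ticks of $I$. This proves (a), except for the health of the children at the end of $I$.

\emph{Step 2: execution of a build order.} Suppose the working square $B$ holds a build order at some tick. Assume that its target is a child of $B$ or of $B'$, outside $\mathcal D(B)\cup \mathcal D(B')$, and adjacent to a sound child $a$ that is joined to the core of $B$ by a path as in Step 1. In the next cycle the reliable processors of $B$ have this order in $w_0$. In each of the corresponding polls, $a$ counts at least $Q-m-\ell\ge Q-2m$ rows. It thus issues the whole sequence $\Gamma_{k-1}$ in the direction of the target. By (b) at level $k-1$, the target is sound at the end of the cycle.

\emph{Step 3: conclusion.} Let $W$ be the union of the rows and columns of $B$ that avoid $\mathcal D(B)$. It is connected, contains the core, and misses at most $\ell^2$ children. By (R5), $B$ sweeps at least $Q^2$ times through all the orders $\build(0,v)$ during $I$. By Step 2, after $n$ sweeps all children within $n$ steps in $W$ of the initial core are sound. So all of $W$ is sound at the end of $I$, which completes (a).

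For (b), define $W'$ in $B'$ in the same way. Some row or column in direction $g$ is sound in $B$ and avoids $\mathcal D(B')$, so $W'$ touches the core of $B$. As before, all of $W'$ is sound once the $Q^2$ sweeps in $\Gamma_k(g)$ have been executed. So $B'$ is ready when $B$ displays the order $\lab(g)$. By Step 1 and (R1), $B'$ displays a state with the true label from the next tick to the end of $I$. It is therefore healthy at that time.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We first encode states as patterns. A state of $\Sigma_0$ is its own encoding. To encode $s\in\Sigma_k$, give the child with address $u$ the state with label $(u,U_k)$, no order and empty mails, with memories chosen so that every output area spells $s$. Then encode these states.

Fix $k$. On $B=[0,L_k)^2$, encode a state that has the true label for time $0$, and leave all other sites blank. By induction on the level, all live cells are true, and $B$ is healthy. By Lemma \ref{good}(a), with probability at least $9/10$ the square $B$ works in $I=[0,\Delta_{k+1}]$.

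If a $j$-square works in a period, then all but at most $2\ell_j^2$ of its children work in every cycle of that period, by Lemma \ref{live}(a). So on this event the fraction of non-blank points in $B\times[0,\Delta_{k+1})$ is at least
\[
\prod_{j\ge1}\big(1-2\ell_j^2/Q_j^2\big)\ge 9/10 .
\]
Let $\nu_k$ be the law of $\eta_t(x+\cdot)$, where $(x,t)$ is uniform in $B\times[0,\Delta_{k+1})$. Any limit point $\nu$ of $(\nu_k)$ is translation invariant and stationary, and
\begin{equation}\label{eq:gap}
\nu(\eta(0)\ne\bot)\ge\tfrac34>\tfrac1\e\ge\mu(\eta(0)\ne\bot),
\end{equation}
where $\mu$ is the measure of Proposition \ref{dead}. Nothing was assumed about $\pi$ beyond positivity, so the theorem is proved for $d=2$.

For $d\ge3$, run independent copies of the automaton in the planes $\Z^2\times\{h\}$, $h\in\Z^{d-2}$. The products of copies of $\mu$, and of copies of $\nu$, are distinct, translation invariant and stationary. The first satisfies the concentration bound with the same constant as $\mu$. To see this, integrate out one plane at a time, which does not increase the oscillations at the remaining sites. \qed

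\section{Applications: zero information distance and Gibbsianness}

The first consequence is that the Gibbs assumption cannot be removed from the statement that the translation-invariant stationary measures of a strictly positive PCA form a zero information distance set.

\begin{corollary}\label{cor}
For the automata constructed above, $s_*(\nu|\mu)>0$. Their translation-invariant stationary measures do not form a zero information distance set.
\end{corollary}

\begin{proof}
Apply \eqref{eq:cr} to $f=\1\{\eta(0)\ne\bot\}$ and use \eqref{eq:gap}.
\end{proof}

By \cite{dlr}, if a strictly positive finite-range PCA has a translation-invariant stationary measure that is Gibbs for a translation-invariant absolutely summable potential, then all its translation-invariant stationary measures are Gibbs for that potential. They are then at zero information distance, by the variational principle \cite[Chapter 15]{geo}. So Corollary \ref{cor} has the following consequence.

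\begin{corollary}
None of these automata has a translation-invariant stationary measure that is Gibbs for a translation-invariant absolutely summable potential. For $d=2$, this failure occurs on a non-empty open set of nearest-neighbor kernels.
\end{corollary}

We close with the limits of the construction. It uses discrete time and a very large single spin space, and it is not attractive. It also needs $d\ge2$, so that messages can travel around holes. We do not settle the corresponding questions for finite-range dynamics in dimension one, in continuous time, with two spin values, or under attractiveness.

\end{document}
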